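# Weight decay in perceptron learning with restricted training sets: the residual training error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line perceptron learning from a fixed set of $p=\alpha N$ Gaussian examples, labelled by a teacher, when the weights decay at a rate $\gamma$. A student without training errors keeps this property for ever, and for $\gamma=0$ such a student is always found. We ask how much decay the algorithm can stand, and prove that for $N\to\infty$ there is no positive threshold. The training error keeps returning to a level of order $\min(\alpha^2\gamma,\gamma^{1/3})$, and its running average never exceeds this order, with absolute constants for $\alpha\ge1$ and $\gamma\le1$. For large $\gamma\alpha^3$ the errors persist for a time at least $e^{c\sqrt N}$, although they eventually disappear. The proofs treat the microscopic process and assume neither time translation invariance nor a finite integrated response. Finally, we show that the four-parameter description of the stationary state proposed by Heimel and Coolen is not exact for the perceptron rule at small $\gamma$.

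## 1. Introduction

One of the oldest results on learning in neural networks is that the perceptron rule separates any linearly separable training set after finitely many updates [1]. The dynamics of this process proved harder to describe when the number of examples is proportional to the number of inputs, because recycled examples become correlated with the student. An exact solution was found for Hebbian learning [2], and dynamical replica theory was applied to general rules [3]. Heimel and Coolen [4] then reduced the problem to an effective single pattern process. Equations of this kind have since been derived rigorously for sufficiently regular rules and bounded times [5, 6].

To obtain a stationary state, Heimel and Coolen add weight decay. For the perceptron rule their theory and simulations then give a positive training error. This calls for an explanation. Decay does not alter the direction of the student, so a student that has learned its training set merely shrinks and never makes another mistake. Moreover, the noise in the process is generated by the mistakes and vanishes with them.

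One might therefore expect a transition. Patterns that have not yet been presented disappear as $e^{-t/\alpha}$, while the squared length of an undisturbed student falls as $e^{-2\gamma t}$. This suggests that learning is completed when $\gamma$ is small compared with $1/\alpha$. We show that there is no such transition, and that the residual training error is of order

$$\psi=\min(\alpha^2\gamma,\ \gamma^{1/3}).\tag{1}$$

The upper bound is a version of Novikoff's argument [1], and mistake bounds for shrinking perceptrons are well known [7, 8]. The branch $\gamma^{1/3}$ is the counterpart of the $t^{-1/3}$ learning curve for infinite training sets [9]. The crossover occurs at an error of order $1/\alpha$, in agreement with the heuristic criterion of [10] for the onset of finite training set effects.

The main new result is the lower bound for arbitrarily small $\gamma$, for which we know of no earlier rigorous counterpart. Its mechanism is that each update pushes some marginally stable patterns across the decision boundary, and more of them the shorter the student is. A similar feedback between activity and diffusion occurs in the Hébraud–Lequeux model [11]. There the noise is white by assumption, whereas here its correlations have to be controlled.

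Section 2 defines the model and section 3 collects properties of typical training sets. In section 4 we use the patterns that have never caused an update to show that the student cannot freeze. The law (1) and the lifetime of the errors are the subject of section 5. In section 6 we turn to the stationary equations of [4], whose exactness was left open there. The theorems of sections 5 and 6 can be read directly after section 2.

## 2. Definitions

For vectors in $\mathbb R^N$ and in $\mathbb R^p$ alike, we write $(v,v')=v\cdot v'/N$ and $|v|^2=(v,v)$. The teacher $\tau$ is uniform on the sphere $|\tau|=1$, and the inputs $\xi^1,\dots,\xi^p$ are independent standard Gaussian vectors. We absorb the labels into the patterns,
$$\zeta^\mu=\mathrm{sgn}(\tau\cdot\xi^\mu)\,\xi^\mu/\sqrt N .$$
Each pattern is presented at the times of its own Poisson clock of rate $1/\alpha$. The student starts from a fixed vector with $|\sigma(0)|=1$ and obeys

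$$\dot\sigma=-\gamma\sigma\ \text{ between presentations},\qquad \sigma\to\sigma+\zeta^\mu\ \text{ if }\mu\text{ is presented and }\zeta^\mu\cdot\sigma\le0 .\tag{2}$$

In [4] the inputs are binary and the presentations equally spaced. Neither difference affects the macroscopic equations derived there, but our proofs are for (2). We take $0<\gamma\le1$ and $\alpha\ge1$. For $\alpha<1$ the same proofs apply, with constants that depend on $\alpha$.

The order parameters are $Q=|\sigma|^2$, $R=(\sigma,\tau)$ and $D=|\sigma^\perp|^2=Q-R^2$, where $\perp$ denotes the part orthogonal to $\tau$. The field of a pattern is $\zeta\cdot\sigma=Ry+z$, with $y=\zeta\cdot\tau$ and $z=\zeta\cdot\sigma^\perp$. The variable $y$ is half-normal and independent of $\zeta^\perp$.

The training error $E(t)$ is the fraction of patterns with $\zeta^\mu\cdot\sigma(t)\le0$. Its running average is

$$\bar E(t)=\gamma\int_0^t e^{-\gamma(t-s)}E(s)\,ds .$$

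We write $\langle X\rangle_{\rm err}=p^{-1}\sum_\mu X^\mu$, with the sum restricted to the errors. Plain brackets denote averages over a fresh pattern or over auxiliary variables, of which $h$ is always standard normal.

For $a\in\mathbb R^p$ put
$$\Xi a=\sum_\mu a_\mu\zeta^\mu,\qquad n(a)=\frac1N\sum_\mu a_\mu,\qquad r(a)=(\Xi a,\tau)=\frac1N\sum_\mu a_\mu y^\mu .$$
Let $NU(s,t)$ be the number of updates in $(s,t]$. Then

$$\sigma(t)-e^{-\gamma(t-s)}\sigma(s)=\Xi a,\qquad a\ge0,\quad n(a)\le U(s,t),\quad |a|^2\ge e^{-2\gamma(t-s)}U(s,t),\tag{3}$$

where $a$ is supported on the patterns that caused these updates.

Unless stated otherwise, assertions hold with probability tending to one as $N\to\infty$ at fixed $\alpha$ and $\gamma$. The constants $c$, $C$ and those implied by $\lesssim$ are absolute in sections 3 and 5, except where a dependence is indicated. In section 4 they may depend on $\alpha$ and $\gamma$.

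## 3. The training set

The standard Gaussian estimates used below, including the Slepian and Sudakov–Fernique inequalities, can be found in [12]. We have $\zeta^\mu\cdot\zeta^\mu=1+o(1)$ and $y^\mu=O(\sqrt{\log N})$ uniformly in $\mu$, and

$$\frac1p\sum_\mu(\zeta^\mu\cdot v)^2\lesssim|v|^2\quad\text{for all }v.\tag{4}$$

### 3.1. Sparse combinations

By the restricted isometry property, for each $\eta>0$ there is an $\epsilon(\eta)>0$, depending also on $\alpha$, such that

$$\big||\Xi^\perp a|-|a|\big|\le\eta|a|,\qquad |r(a)|\le\eta|a|\tag{5}$$

whenever $a$ has at most $\epsilon(\eta)N$ non-zero entries. The second bound is Cauchy–Schwarz applied to the largest $y^\mu$. The next statement is a robust form of the sample compression argument [13].

**Lemma 1.** *There are $\epsilon_1,c_1>0$, depending only on $\alpha$, with the following property. A student with training error at most $\epsilon_1$ is at distance at least $c_1|\sigma|$ from the span of any $\epsilon_1N$ patterns.*

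*Proof.* By (5), a unit vector $v$ in such a span has $|(v,\tau)|\le\frac12$. Each remaining pattern independently satisfies $\zeta\cdot v\le-1$ with probability at least some absolute $p_0>0$.

Take a $c_1$-net of the unit sphere of each span. If $\epsilon_1$ is small given $c_1$, the Chernoff and union bounds show that every net point has at least $p_0p/2$ such patterns. A unit vector within $c_1$ of the span is within $3c_1$ of a net point. By (4), at most $Cc_1^2p$ of their fields differ by one or more. For small $c_1$ its training error is therefore at least $p_0/4$, and we take $\epsilon_1<p_0/4$. ∎

### 3.2. Positive combinations

Gordon's inequality, in the form given in [14], states the following. For a standard Gaussian matrix $G$, a continuous function $\Psi$, and unit vectors $a,w$ ranging over compact sets,
$$\mathbb P\Big(\min_a\max_w\,[a\cdot Gw+\Psi(a)]<x\Big)\le2\,\mathbb P\Big(\min_a\max_w\,[g\cdot w-g'\cdot a+\Psi(a)]\le x\Big),$$
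where $g,g'$ are independent standard Gaussian vectors.

We condition on the $y^\mu$ and apply this to the transverse parts of the patterns, with $a\ge0$ and $\Psi$ linear. For fixed real $\nu$ and $\lambda$, Cauchy–Schwarz and the law of large numbers give

$$|\Xi^\perp a|+\nu\,n(a)+\lambda\,r(a)\ \ge\ \Big(1-\sqrt{\alpha\langle(h-\nu-\lambda y)_+^2\rangle}-o(1)\Big)|a|\quad\text{for all }a\ge0.\tag{6}$$

For $\nu\ge0$ and $\lambda>0$ the average is at most $Ce^{-\nu^2/2}/\lambda$. The right-hand side is therefore at least $|a|/2$ if $\nu^2=2\log(C\alpha/\lambda)$, with $C$ large.

In particular we may take $\nu=0$ and $\lambda=C\alpha$. At most $N$ patterns have $y\le1/\alpha$, so $n(a)\le|a|+\alpha r(a)$. Hence

$$n(a)\lesssim\alpha|\Xi a|\quad\text{for all }a\ge0 .\tag{7}$$

### 3.3. Students far from the teacher

Let $\theta=\sqrt D/R$ if $R>\sqrt D$, and $\theta=1$ otherwise.

**Lemma 2.** *There is an absolute constant $A$ such that every student with $\theta\ge\theta_0:=A/\alpha$ has $E\gtrsim\theta$ and $\langle|z|\rangle_{\rm err}\lesssim\theta\sqrt D$.*

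*Proof.* Write $z^\mu=\sqrt D\,g^\mu$, and round $\theta$ down to a power of two, $\theta'$. There are $m\gtrsim\theta p\ge AN$ patterns with $y\le\theta'$. By the uniform law of large numbers for half-spaces, the fraction of them with $g^\mu\le-1$ is at least $\mathbb P(h\le-1)-C\sqrt{N/m}$, for every direction of $\sigma^\perp$. All of these are errors, which proves the first bound.

For $\theta=1$ the second bound follows from (4). Otherwise an error has $-g\ge y/(2\theta')$, and so $|g|\le(1-g-y/(4\theta'))_+^2$. The Euclidean norm of the positive part of a vector is its largest scalar product with a non-negative unit vector, or zero. The Sudakov–Fernique inequality and Gaussian concentration thus give, uniformly in $\sigma^\perp$,
$$\Big[\sum_\mu\Big(1-g^\mu-\frac{y^\mu}{4\theta'}\Big)_+^2\Big]^{1/2}\le2\sqrt N+\Big[p\Big\langle\Big(1-h-\frac y{4\theta'}\Big)_+^2\Big\rangle\Big]^{1/2}\lesssim\sqrt{\theta p}.\qquad∎$$

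### 3.4. Evolution of the order parameters

Updates occur only at non-positive fields, so each raises $Q$ by at most $(1+o(1))/N$. Given the training set, the drifts are, up to $o(1)$,

$$U:\ E,\qquad R:\ -\gamma R+\langle y\rangle_{\rm err},\qquad D:\ -2\gamma D+E+2\langle z\rangle_{\rm err}.\tag{8}$$

The drift of $R^2$ is $2R$ times that of $R$.

While $Q$ is bounded, the martingale parts of these quantities have jumps $O(N^{-1/2})$. By (4), their predictable variation is $O(1/N)$ per unit time. A martingale with jumps at most $b$ and predictable variation at most $v$ deviates by $\iota$ with probability at most $2\exp[-\iota^2/(2v+2b\iota)]$, see [15].

We apply this first to $U$, which bounds $Q$, and then to the other quantities. For any fixed $\iota>0$, all martingale parts vary by less than $\iota$ on every unit interval up to time $e^{c'\sqrt N}$, where $c'=c'(\alpha,\gamma,\iota)$. We always take $\iota$ sufficiently small given $\alpha$ and $\gamma$. In particular,

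$$Q(t)\le e^{-2\gamma t}+\int_0^te^{-2\gamma(t-s)}E(s)\,ds+C\iota/\gamma\ \le\ e^{-2\gamma t}+\bar E(t)/\gamma+C\iota/\gamma .\tag{9}$$

## 4. Unused patterns

We first note that the student cannot align with the teacher. Given the inputs and the clocks, there are at most $2^p$ trajectories, one for each labelling. Each visits $O(N\log N)$ directions before time $\log N$. The teacher lies within an angle $\epsilon$ of a given line with probability at most $(C\epsilon)^{N-1}$. Hence

$$|\sigma^\perp(t)|\ge c(\alpha)\,|\sigma(t)|\qquad(t\le\log N).\tag{10}$$

### 4.1. The number of unused patterns

Call a pattern *unused* if it has not yet caused an update, however often it has been presented. Such patterns act as a test set, in the spirit of the leave-one-out reasoning of [16]. Define
$$S_t(\zeta)=\exp\Big(-\frac1\alpha\int_0^t\mathbf 1\{\zeta\cdot\sigma(s)\le0\}\,ds\Big),\qquad Z(t)=\langle S_t(\zeta)\rangle .$$

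**Lemma 3.** *The number $N_t$ of unused patterns satisfies $|N_t-pZ(t)|\le N^{2/3}$ for all $t\le\frac\alpha{10}\log N$.*

*Proof.* Reveal the teacher, the times of the updates up to $t$, and the patterns that caused them. This history determines the student's path. Its likelihood depends on an unused pattern $\zeta$ only through the factor $S_t(\zeta)$.

Given the history, the unused patterns are therefore independent, with density $S_t/Z(t)$ relative to a fresh pattern. So $N_t$ drops by one at rate $-N_t\dot Z/Z$, and $N_t/Z(t)$ is a martingale. It has at most $p$ jumps, each of size at most $e^{t/\alpha}\le N^{1/10}$. Doob's inequality completes the proof. ∎

The loss of an unused pattern is an update. For $t<t'\le t+2$ in the range of Lemma 3 we obtain

$$U(t,t')\ge c\int_t^{t'}\big\langle S_t(\zeta)\,\mathbf 1\{\zeta\cdot\sigma(u)\le0\}\big\rangle\,du-2N^{-1/3}.\tag{11}$$

From $S_t\ge e^{-t/\alpha}$ and (10) it follows that

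$$U(t,t+1)\gtrsim e^{-t/\alpha}\qquad(t\le c\log N).\tag{12}$$

This counts only patterns that were never presented, and is too weak for small $\gamma$. We also need those that were presented but have so far been classified correctly.

### 4.2. Late crossings of the boundary

A Brownian motion with a random starting point first hits zero during a final time interval of length $q$ with probability of order $q$. The field of a fresh pattern is not Brownian, since the same training pattern may be added to the student many times. These repetitions produce positive correlations, however, and a lower bound survives.

**Lemma 4.** *Given $\delta,c_2\in(0,1]$, there are $\eta,\chi,c>0$ with the following property. Let $\mathcal S$ be a set of patterns and $w$ a vector with $c_2\le|w^\perp|\le|w|\le1/c_2$. Suppose that every $x$ supported on $\mathcal S$ obeys (5) and $|(w^\perp,\Xi x)|\le\eta|x|$. Let $x_1\ge\dots\ge x_m\ge0$ be supported on $\mathcal S$, with $|x_1|\le1$ and $|x_m|^2=q>0$. Then a fresh pattern satisfies*
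$$\mathbb P\big(\zeta\cdot(w-\Xi x_i)\ge\chi\sqrt q\ \text{ for all }i,\quad\zeta\cdot w\le0\big)\ge c\,q^{1+\delta}.$$

*Proof.* Put $q_i=|x_i|^2$, $X_i=-\zeta\cdot\Xi^\perp x_i$ and $X_0=\zeta\cdot w^\perp/|w^\perp|$. Let $X^\circ_i$, for $i\ge1$, be centred Gaussian variables with covariance $(x_i,x_j)$, and let $X_0^\circ$ be an independent standard normal variable.

As quadratic forms, the covariances of $X$ and $X^\circ$ agree within factors $1\pm\eta'$, where $\eta'=O(\eta/c_2)$. We may therefore write
$$X=\sqrt{1-\eta'}\,X^\circ+Y,$$
where $Y$ is an independent centred Gaussian vector whose covariance is at most $2\eta'$ times that of $X^\circ$.

*The main term.* The ordering gives $(x_i,x_j)\ge\min(q_i,q_j)$. By Slepian's inequality, with $B$ a Brownian motion,
$$\mathbb P(X_i^\circ\ge8\chi\sqrt{q_i}\ \text{ for all }i\ge1)\ \ge\ \mathbb P(B(v)\ge8\chi\sqrt v\ \text{ on }[q,1]).$$
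For $\chi=0$ the right-hand side is $P_0=\pi^{-1}\arcsin\sqrt q$. The function $8\chi\sqrt v$, continued linearly on $[0,q]$, has squared Cameron–Martin norm $H=64\chi^2(1+\frac14\log\frac1q)$. The Cameron–Martin formula and Hölder's inequality bound the right-hand side from below by $P_0^{1+\delta/2}e^{-2H/\delta}$. For small $\chi$ this is at least $cq^{(1+\delta)/2}$.

*The perturbation.* The ordering also gives $|x_i-x_j|^2\le|q_i-q_j|$. On the block of indices with $2^{-k-1}<q_i\le2^{-k}$, the Sudakov–Fernique inequality bounds the mean of $\max|Y_i|$ by $C\sqrt{\eta'2^{-k}}$. So $|Y_i|\le\chi\sqrt{q_i}$ throughout the block with probability at least $1-C\sqrt{\eta'}/\chi$.

Symmetric convex events are positively correlated under any centred Gaussian measure [17]. There are $O(1+\log\frac1q)$ blocks. For small $\eta$, all the block events and the event $|Y_0|\le1$ therefore hold together with probability at least $cq^{\delta/2}$.

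*The end point.* Require also $y\le1$, and take $\eta\le\chi$. On these three independent events,
$$\zeta\cdot(w-\Xi x_i)-\zeta\cdot w=X_i-r(x_i)y\ge2\chi\sqrt q .$$
None of the events involves $X_0^\circ$. Integrating over $X_0^\circ$ places $\zeta\cdot w=(w,\tau)y+|w^\perp|X_0$ in $[-\chi\sqrt q,0]$ with probability at least $c\sqrt q$. ∎

### 4.3. Absence of freezing

**Proposition 5.** *There is an $\epsilon_0(\alpha)>0$, independent of $\gamma$ and bounded below for bounded $\alpha$, and there are $K_0,T_0,c'>0$ depending on $\alpha$ and $\gamma$, such that*
$$\max_{T\le t\le K_0T}Q(t)>\epsilon_0\qquad\text{for every }T\in[T_0,\,c'\log N].$$

*Proof.* Suppose that $Q\le\epsilon_0$ on $[T,K_0T]$. We show that the direction of the student would freeze, and then that the number of updates would explode.

*Step 1: the updates die out.* We may assume $\epsilon_1\le\epsilon(\frac12)$. Choose $L\ge1$ with $e^{-L}\le c_1/2$, and put $\ell=L/\gamma$. For $s<t\le s+2\ell$, equations (3) and (5) give

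$$U(s,t)\le4e^{4L}\big(|\sigma(s)|+|\sigma(t)|\big)^2\tag{13}$$

as long as $U(s,t)\le\epsilon_1$. Take $\epsilon_0=e^{-4L}\epsilon_1/32$. The right-hand side is then at most $\epsilon_1/2$, so $U(s,t)$ never reaches $\epsilon_1$.

By (8), every subinterval of length $\ell$ contains a *quiet* time, at which $E\le\epsilon_1$. Choose a sequence of quiet times, with gaps between $\ell$ and $2\ell$, running through $[T,K_0T]$. By Lemma 1 and (3), $|\sigma|$ is at least halved from each to the next.

Let $s_0$ be the first of these times after $2T$, and $s_1$ the last one. Summing (13) gives, for some $\beta(\alpha,\gamma)>0$,

$$U(t,s_1)\lesssim e^{-\beta t}\quad(t\ge s_0),\qquad U(s_0,s_1)\lesssim|\sigma(s_0)|^2 .\tag{14}$$

*Step 2: rescaling.* For $s_0\le t\le s_1$ write
$$w_t=e^{\gamma(t-s_0)}\sigma(t)/|\sigma(s_0)|=w_{s_0}+\Xi a_t ,$$
where $a_t\ge0$ increases with $t$. By (14), for large $T_0$ the bounds (5) hold on the support of $a_{s_1}$ with $\eta$ as small as we please.

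The distance from $w_t$ to the span of this support does not depend on $t$. Lemma 1 at time $s_0$ shows that it lies between $c_1$ and $1$. Lemma 1 at time $s_1$ then gives $|w_{s_1}|\le1/c_1$. Together with (5) and (10), this yields
$$|a_t|\le|a_{s_1}|\le C(\alpha),\qquad c_2\le|w_t^\perp|\le|w_t|\le1/c_2,$$
with $c_2=c_2(\alpha)$.

An update at time $t$ adds $e^{\gamma(t-s_0)}/|\sigma(s_0)|$ to an entry of $a$. By (12) and (14), this lies between $e^{\gamma(t-s_0)}$ and $e^{Ct}$.

*Step 3: choice of a window.* Put $\delta=\min(1,\alpha\gamma/2)$ and take $\eta$ from Lemma 4. Let $t_j=M^jT$ for $j=1,\dots,J+1$, and $K_0=2M^{J+1}$. Let $\mathcal S_j$ be the set of patterns whose last update up to $s_1$ falls in $[t_j,t_{j+1})$. These sets are disjoint, so by (4) one of them satisfies
$$\frac1N\sum_{\mu\in\mathcal S_j}\Big[(a_{s_1})_\mu^2+(\zeta^\mu\cdot w_{s_0}^\perp)^2\Big]\le\frac{C(\alpha)}J .$$

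Fix this $j$, and let $b_t$ be the restriction of $a_t$ to $\mathcal S_j$. For $x$ supported on $\mathcal S_j$ we have
$$(w_u^\perp,\Xi x)=(w_{s_0}^\perp,\Xi x)+(\Xi^\perp a_u,\Xi^\perp x).$$
By (5) and polarization, the last term differs from $(b_u,x)$ by an arbitrarily small multiple of $|x|$. For large $J$ and $T_0$ we thus have $|b_u|\le1$ and $|(w_u^\perp,\Xi x)|\le\eta|x|$ for all $u\in[s_0,s_1]$.

We now restrict attention to the window $W=[t_j,\sqrt M\,t_j]$. Updates in $W$ that do not come from $\mathcal S_j$ come from patterns updated again after $t_{j+1}$. By (14) there are at most $CNe^{-\beta Mt_j}$ of these.

The numbers $k_\mu(t)$ of presentations satisfy $N^{-1}\sum_\mu k_\mu(t)^4\lesssim t^4$ for $1\le t\le\log N$, by Chebyshev's inequality at integer times. By Cauchy–Schwarz, the total contribution of these exceptional patterns to $a$ during $W$ has norm at most
$$e^{C\sqrt Mt_j}\,e^{-\beta Mt_j/4}\le e^{-\beta Mt_j/5}=:\omega$$
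for large $M$. This contribution is also an increasing family of non-negative vectors. As in the proof of Lemma 4, its largest effect on the field of a fresh pattern during $W$ has mean $O(\omega)$.

*Step 4: the updates explode.* Let $[t,t+2]\subset W$ and $u\in[t+1,t+2]$. Apply Lemma 4 with $w=w_u$ to the vectors $b_u-b_s$, $t_j\le s\le t$. For large $M$, the number $\omega$ is smaller than any prescribed power of $e^{-t/\alpha}$. Hence, by (12),
$$q=|b_u-b_t|^2\ge\tfrac12e^{2\gamma(t-s_0)}U(t,t+1)\gtrsim e^{-t/\alpha}.$$
The exceptional patterns change a field by $\chi\sqrt q$ with probability $O(\omega/\sqrt q)$, which is negligible compared with $q^{1+\delta}$.

With probability at least $cq^{1+\delta}$, a fresh pattern is therefore correctly classified throughout $[t_j,t]$ and is an error at time $u$. Such a pattern has $S_t\ge e^{-t_j/\alpha}$, and (11) gives
$$U(t,t+2)\ge c\,e^{-t_j/\alpha}\,e^{2\gamma(t-s_0)-\delta t/\alpha}\,U(t,t+1)-2N^{-1/3}.$$

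Since $\delta/\alpha\le\gamma/2$, for large $M$ and small $c'$ this implies
$$U(t+1,t+2)\ge e^{\gamma t}\,U(t,t+1)$$
throughout the second half of $W$. Starting from (12), a bounded number of iterations produces a unit interval with $U>1$. This contradicts (14). ∎

## 5. Evolution of the training error

**Theorem 1.** *There are absolute constants $c,C>0$, and constants $K,T_0,c'>0$ depending on $\alpha\ge1$ and $\gamma\in(0,1]$, such that with probability tending to one*
$$\bar E(t)\le C\psi\quad\text{for all }t\le e^{c'\sqrt N},\qquad\quad\max_{T\le t\le KT}\bar E(t)\ge c\psi\quad\text{for all }T\in[T_0,c'\log N],$$
*where $\psi=\min(\alpha^2\gamma,\gamma^{1/3})$.*

In particular, if the limit $N\to\infty$ is taken first, the training error does not tend to zero for any $\gamma\in(0,1]$.

### 5.1. The upper bound

Put $X=\bar E(t)/\gamma$. By (9), $Q(t)\le2+X$. In (3) with $s=0$ we have $n(a)\ge X-1$, so (7) gives $X\lesssim\alpha\sqrt{2+X}$. Hence $X\lesssim\alpha^2$.

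The density of $y$ is bounded, so $\langle y\rangle_{\rm err}\ge cE^2-o(1)$ whatever the set of errors is. Equation (8) and Jensen's inequality give $R(t)\ge c\gamma X^2-1$. Since $R\le\sqrt Q$, it follows that $X\lesssim\gamma^{-2/3}$. This proves the upper bound, and also

$$Q(t)\lesssim\min(\alpha^2,\gamma^{-2/3}).\tag{15}$$

### 5.2. A barrier for short students

For bounded $\alpha$ the lower bound follows at once from Proposition 5 and (9). To obtain the factor $\alpha^2$ we need one more observation: a student much shorter than $\alpha$ is driven away from the teacher by its own updates.

Let $\alpha\ge A$ and put $V=D-\theta_0^2R^2$. Errors satisfy $Ry\le|z|$. By (8), when $V\ge0$ the drift of $V$ is at least
$$E-4\langle|z|\rangle_{\rm err}-2\gamma D-o(1).$$
Here $\theta\ge\theta_0$, so Lemma 2 applies. Also $\gamma D\le\gamma\sqrt Q\,\theta\sqrt D\lesssim\theta\sqrt D$ by (15). The drift is therefore at least $\theta(c-C\sqrt D)-o(1)$.

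Hence there is an absolute $c_0\in(0,\frac12)$ such that $V$ has drift at least $c\theta_0$ whenever $0\le V\le c_0$ and $\theta_0^2Q\le c_0$. The martingale part varies by less than $\iota$ per unit time. On any time interval on which $\theta_0^2Q\le c_0$ we conclude:

- Once $V\ge3\iota$, it reaches $c_0$ within a time $C(\alpha)$.
- Once $V\ge c_0$, it remains above $c_0/2$.

While $V\ge c_0/2$, Lemma 2 and (15) give

$$E\gtrsim\sqrt{D/Q}\gtrsim\gamma^{1/3}.\tag{16}$$

### 5.3. The lower bound for large training sets

Let $\alpha$ exceed a large absolute constant, and suppose that $\bar E\le c_*\psi$ on $[T,KT]$, with $c_*$ small. For large $T_0$, equation (9) gives $Q\le2c_*\alpha^2$ on this interval, so section 5.2 applies. If $V$ reached $3\iota$ during $[T,KT/2]$, then (16) would later hold for a time $1/\gamma$, contradicting the supposition. Therefore
$$D\le\theta_0^2Q+3\iota\quad\text{on }[T,KT/2].$$

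Take $t\in[T,KT/2-1/\gamma]$ with $Q_*:=Q(t)\ge\epsilon_0/2$. Put $m=B\theta_0^2Q_*$, where $B$ is a large absolute constant and $\alpha$ is so large that $m\le Q_*/10$. We claim that $U(t,t+1/\gamma)<m$.

If not, let $t'$ be the moment at which $U(t,t')$ reaches $m$, and take $a$ from (3) for this interval. On $[t,t']$ we have $Q\le2Q_*$ and $D\le3\theta_0^2Q_*$. Hence
$$|a|\ge\sqrt m/e,\qquad|\Xi^\perp a|\lesssim\sqrt{m/B},\qquad n(a)\le m+1/N .$$

Since $R(t)\ge e^{-\gamma t}R(0)=o(1)$, the bound on $D$ gives $R(t)\ge\sqrt{Q_*}/2$. With $f=e^{-\gamma(t'-t)}\ge1/e$,
$$2fR(t)\,r(a)\le R(t')^2-f^2R(t)^2\le Q(t')-f^2Q(t)+D(t)\lesssim m .$$

Now use (6), with $\lambda$ a power of two in $[\sqrt{Q_*},2\sqrt{Q_*}]$ and $\nu^2=2\log(C\alpha/\lambda)$. Only finitely many such pairs occur. Writing $\rho=\sqrt{Q_*}/\alpha\le\sqrt{2c_*}$ and dividing by $\sqrt m=A\sqrt B\rho$, we find
$$1\lesssim B^{-1/2}+A\sqrt B\,\rho\sqrt{\log(C/\rho)} .$$
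This is false if we first choose $B$ large and then $c_*$ small. The claim follows.

So whenever $Q(t)\ge\epsilon_0/2$, the value of $Q$ stays below $1.2\,Q(t)$ for a time $1/\gamma$ and is then at most $Q(t)/2$. For large $T_0$ this forces $Q\le\epsilon_0$ on $[2T,KT/3]$. With $K=6K_0$ this contradicts Proposition 5, and Theorem 1 is proved. ∎

### 5.4. Lifetime of the errors

**Theorem 2.** *For every finite $N$ the training error almost surely reaches zero and stays there. If $\gamma\alpha^3$ exceeds an absolute constant, then with probability tending to one $E(t)\ge c\gamma^{1/3}$ at all times $t\le e^{c'\sqrt N}$.*

*Proof.* For large $\gamma\alpha^3$, equation (15) gives $\theta_0^2Q\le c_0$ throughout. Since $V(0)=1-o(1)$, the second statement is (16).

For the first, fix the training set, which almost surely has $\min_\mu y^\mu>0$. Starting from a bounded $Q$, a sequence of $k$ updates in unit time raises $R$ at least linearly in $k$, and $Q$ at most linearly in $k$. Since $R^2\le Q$, the number $k$ is bounded. Updates occur at rate at least $1/\alpha$ while an error remains, so all errors disappear within unit time with probability bounded below. Finally, $Q$ is dominated by a stable Poisson shot noise, and so returns to a bounded set infinitely often. ∎

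## 6. Stationary state

Following [4], suppose now that $E(t)$ converges in probability, as $N\to\infty$, to a deterministic curve with a long-time limit $E_\infty$. Theorem 1 then gives

$$c\min(\alpha^2\gamma,\gamma^{1/3})\le E_\infty\le C\min(\alpha^2\gamma,\gamma^{1/3}).\tag{17}$$

Heimel and Coolen propose to calculate $E_\infty$ from four scalars $Q,R,d,g$, by discarding the non-persistent parts of the correlation and response functions. Put $s^2=Q-R^2-d$, and let $\varphi$ and $\Phi$ be the normal density and distribution function. In our sign convention their equations for the perceptron rule read

$$\bar x=Ry+\sqrt d\,h+\frac g\alpha\bar F,\qquad\bar F=\Phi(-\bar x/s),\qquad E_\infty=\langle\bar F\rangle,\tag{18}$$

$$\gamma R=\langle y\bar F\rangle,\quad\gamma d=\langle\bar F(\bar x-Ry)\rangle,\quad d=\frac{g^2}\alpha\langle\bar F^2\rangle,\quad\gamma Q=\langle x\,\mathbf 1\{x\le0\}\rangle+\tfrac12E_\infty .\tag{19}$$

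Here $x$ is $\bar x$ plus an independent centred Gaussian variable of variance $s^2$. For Hebbian learning the predicted field distribution can be compared with the exact solution [2]. For the perceptron rule no such solution is available, but the limit $\gamma\to0$ provides a test.

Let $\kappa=\kappa(\alpha)$ be the supremum of the numbers $k$ for which

$$\alpha\big\langle(k-\rho y-\sqrt{1-\rho^2}\,h)_+^2\big\rangle\le1-\rho^2\quad\text{for some }\rho\in[0,1).\tag{20}$$

This is the Gardner-type expression [18] for the optimal stability of the training set.

**Theorem 3.** *Fix $\alpha\ge1$. There is a $c(\alpha)>0$ such that any stationary training error satisfies*
$$E_\infty\le(1-c(\alpha))\,\frac\gamma{2\kappa^2}.$$
*Any family of solutions of (18) and (19) that is compatible with (17) satisfies*
$$E_\infty\ge(1-o(1))\,\frac\gamma{2\kappa^2}\qquad(\gamma\to0).$$
*Hence for all sufficiently small $\gamma$ these equations do not give the stationary training error.*

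### 6.1. The true process

For $k<\kappa$, the inequality (20) holds strictly for some $\rho$. Use (6) with $\nu=-k/\sqrt{1-\rho^2}$ and $\lambda=\rho/\sqrt{1-\rho^2}$. This gives

$$|\Xi a|\ge\sqrt{1-\rho^2}\,|\Xi^\perp a|+\rho\,r(a)\ge k\,n(a)\qquad(a\ge0).\tag{21}$$

Put $X=E_\infty/\gamma$. We omit errors that vanish when $N\to\infty$ and then $t\to\infty$. By (3) and (9), $\sigma(t)=\Xi a$ with $n(a)=X$, and $Q(t)\le X/2$.

Let $t'=t+\varepsilon/\gamma$, so that $U(t,t')=\varepsilon X$. Since $X\lesssim\alpha^2$, we can choose a small $\varepsilon=\varepsilon(\alpha)$ for which (5) applies to these updates with $\eta=\frac12$. Then
$$|\sigma(t')-\sigma(t)|\ge\tfrac12e^{-\varepsilon}\sqrt{\varepsilon X}-\varepsilon\sqrt X\ge\tfrac15\sqrt{\varepsilon X}.$$

The midpoint of $\sigma(t)$ and $\sigma(t')$ is again a positive combination with $n=X$. By the parallelogram law its squared length is at most $X/2-\varepsilon X/100$. Equation (21) gives $2\kappa^2X\le1-\varepsilon/50$, which is the first assertion.

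### 6.2. The four-parameter equations

Consider solutions with $\gamma\to0$ and with $X=E_\infty/\gamma$ bounded above and away from zero. The last equation of (19) gives $Q\le X/2$, so $R$ and $d$ are bounded.

The first two equations of (19) give $R\ge0$ and $\gamma(R^2+d)=\langle\bar F\bar x\rangle$. Also $\langle x\mathbf 1\{x\le0\}\rangle=\langle\bar F\bar x\rangle-s\langle\varphi(\bar x/s)\rangle$. Hence
$$\tfrac12E_\infty=\gamma s^2+s\big\langle\varphi(\Phi^{-1}(\bar F))\big\rangle .$$

The function $\varphi\circ\Phi^{-1}$ is concave. With $\Lambda=\sqrt{2\log(1/E_\infty)}\to\infty$, Jensen's inequality bounds the last average by $(1+o(1))E_\infty\Lambda$. Thus $\frac12\le s^2/X+(1+o(1))s\Lambda$, which implies $s\Lambda\ge\frac12-o(1)$.

By Markov's inequality, $\bar F\le\Lambda E_\infty$ with probability tending to one. On this event,
$$\bar x\ge(1-o(1))\,s\Lambda\ge\tfrac12-o(1).$$
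The third equation of (19) says that $d=\alpha\langle(\bar x-Ry-\sqrt d\,h)^2\rangle$. Every limit point of $(R,d)$ therefore obeys
$$d\ge\alpha\big\langle(\tfrac12-Ry-\sqrt d\,h)_+^2\big\rangle .$$
In particular $d>0$. Comparison with (20) gives $R^2+d\ge1/(4\kappa^2)$. Since $X\ge2Q\ge2(R^2+d)$, the second assertion follows. ∎

The discrepancy has a simple origin. The value $\gamma/(2\kappa^2)$ could be attained only by a student at rest in the direction of optimal stability. The true student makes an extensive number of updates in every decay time, and these keep it moving however small $\gamma$ is. Theorem 3 concerns the limit $\gamma\to0$, so it does not conflict with the good numerical agreement reported in [4] at moderate decay rates.

## 7. Conclusion

For a random training set of size $\alpha N$, the convergence of the perceptron rule does not survive any fixed weight decay in the limit $N\to\infty$. The residual error is of order $\gamma^{1/3}$ when $\gamma\alpha^3$ is large, and of order $\alpha^2\gamma$ when it is small. In the first regime we have also shown that the state with errors is metastable. In the second, the proof rests on the unused patterns, whose distribution is known exactly at finite $N$, so that the response function is never needed.

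Two questions remain open for small $\gamma\alpha^3$. We have shown that the error returns to the level (1) in every window $[T,KT]$, but not that it converges, and repeated bursts are not excluded. Also, our control of the unused patterns ends at times of order $\log N$. We expect the errors to last much longer in this regime too, but a proof would require control of how the student forgets patterns that it has already used.

## References

[1] Novikoff A B J 1962 *Proc. Symp. on the Mathematical Theory of Automata* **12** 615

[2] Rae H C, Sollich P and Coolen A C C 1999 *J. Phys. A* **32** 3321

[3] Coolen A C C and Saad D 2000 *Phys. Rev. E* **62** 5444

[4] Heimel J A F and Coolen A C C 2001 Supervised learning with restricted training sets: a generating functional analysis, arXiv:cond-mat/0102272

[5] Gerbelot C, Troiani E, Mignacco F, Krzakala F and Zdeborová L 2022 Rigorous dynamical mean field theory for stochastic gradient descent methods, arXiv:2210.06591

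[6] Fan Z and Wang L 2026 High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models, arXiv:2601.21093

[7] Cavallanti G, Cesa-Bianchi N and Gentile C 2007 *Machine Learning* **69** 143

[8] Dekel O, Shalev-Shwartz S and Singer Y 2008 *SIAM J. Comput.* **37** 1342

[9] Biehl M and Riegler P 1994 *Europhys. Lett.* **28** 525

[10] Sclocchi A and Wyart M 2023 On the different regimes of stochastic gradient descent, arXiv:2309.10688

[11] Sollich P, Olivier J and Bresch D 2016 Aging and linear response in the Hébraud–Lequeux model for amorphous rheology, arXiv:1611.06681

[12] Vershynin R 2018 *High-Dimensional Probability* (Cambridge University Press)

[13] Littlestone N and Warmuth M K 1986 Relating data compression and learnability, technical report, University of California, Santa Cruz

[14] Thrampoulidis C, Oymak S and Hassibi B 2015 *Proc. 28th Conf. on Learning Theory* 1683

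[15] van de Geer S 1995 *Ann. Statist.* **23** 1779

[16] Good I J 1953 *Biometrika* **40** 237

[17] Royen T 2014 *Far East J. Theor. Stat.* **48** 139

[18] Gardner E 1988 *J. Phys. A* **21** 257
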